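# Optimal Stochastic Bit Complexity for Simulating Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lattice random walk of Duffield et al. can simulate a stochastic differential equation (SDE) from stochastic bits alone, meaning random signs whose means are values of the drift and of the squared diffusion coefficient. It uses $O(1/\epsilon)$ such bits to reach weak error $\epsilon$. We determine how many are necessary. For smooth, uniformly elliptic SDEs with diagonal noise on a torus of dimension at least two, the optimal expected number is $\Theta(\log^{3/2}(1/\epsilon))$. The upper bound holds in total variation and is attained by a binary walk whose spatial stepsize is repeatedly halved. The lower bound holds for every adaptive algorithm, even for weak error and zero drift. We also show that exact sampling from stochastic bits is possible, and that the number of bits can have a uniformly bounded moment of order $\gamma>0$ if and only if $\gamma<1/2$.

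## I. Introduction

Numerical methods for SDEs usually assume that the coefficients can be evaluated to full precision. A stochastic computer offers less. It presents a number as a stream of random bits with that number as their mean, and recovering the number to precision $\epsilon$ by averaging takes order $\epsilon^{-2}$ bits.

Duffield, Aifer, Melanson, Belateche and Coles [1] showed how to avoid this averaging. Their lattice random walk (LRW) has transition probabilities that are affine in the drift and in the squared diffusion coefficient, so a few bits suffice for each step. Weak error $\epsilon$ then takes $O(1/\epsilon)$ bits.

This raises a basic question: **how many stochastic bits does one sample of an SDE require?** With exact coefficient values, a bounded expected number of evaluations gives an exact sample [2]. One might expect a Bernoulli factory to carry that result over to stochastic bits. It does not, and we find the true complexity:

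- **An exponential improvement on LRW.** An expected $O(\log^{3/2}(1/\epsilon))$ bits give total variation error $\epsilon$.
- **A matching lower bound.** Every algorithm needs $\Omega(\log^{3/2}(1/\epsilon))$ bits, even if the error is measured only on smooth test functions.
- **A threshold for exact sampling.** The bit count of an exact sampler can have bounded moments of every order below $1/2$, but not of order $1/2$.
- **A separation between drift and diffusion.** If the diffusion coefficient is known, $O(1)$ drift bits give an exact sample.

Section II defines the model and states the results. Section III reviews earlier work, Section IV explains the exponent $3/2$ informally, and Section V discusses limitations. The proofs are in the appendices.

## II. Stochastic Bit Complexity

We consider the SDE
$$
dX=f(X)\,dt+\sigma(X)\,dw,\qquad X_0\sim\mu_0, \tag{1}
$$
on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$, up to a fixed time $T$. As in [1], $\sigma$ is diagonal. The initial law $\mu_0$ is known and arbitrary; it may be a point mass.

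Write $a=\sigma^2$ and $\theta=(f,a)$, a vector of $2d$ functions. All that is known about $\theta$ is that it lies in the class $\mathcal C$ defined by
$$
|f_i|\le1,\qquad \lambda\le a_i\le1-\lambda,\qquad \|\theta\|_{C^r}\le H .
$$
Here $0<\lambda\le1/4$, $H\ge1$, and $r\ge2$ is an integer. The $C^r$ norm is the largest supremum of a derivative of order at most $r$.

A *query* names a component $\nu$ and a point $x$. It returns a fresh *stochastic bit*, a sign in $\{-1,+1\}$ with mean $\theta_\nu(x)$. This is the bipolar encoding used in [1].

A *sampler* makes $N$ adaptively chosen queries, with $N<\infty$ almost surely, and outputs $Y\in\mathbb T^d$. Other computation and auxiliary randomness are free. Its *cost* is $\sup_{\theta\in\mathcal C}\mathbb E_\theta N$, and its *weak error* is
$$
\sup_{\theta\in\mathcal C}\ \sup_{\|\varphi\|_{C^r}\le1}\bigl|\mathbb E\varphi(Y)-\mathbb E\varphi(X_T)\bigr| .
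$$
Total variation error is also taken in the worst case over $\mathcal C$. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(d,r,\lambda,H,T)$.

LRW is a sampler in this sense. With $\delta_x=\sqrt{\delta_t}$, coordinate $i$ moves by $\pm\delta_x$ with probability $\frac12(a_i\pm\sqrt{\delta_t}f_i)$. One can choose the direction with a fair coin and accept the move with probability $a_i\pm\sqrt{\delta_t}f_i$. For small $\delta_t$ this takes $O(1)$ bits, by Lemma 1 below. Weak order one [1, Theorem 1] then gives cost $O(1/\epsilon)$ for smooth coefficients.

### A. The Halving Walk

Our sampler is a binary walk that advances through spatial scales. Starting from $[0,2\pi)^d$, bisect repeatedly along the coordinates in cyclic order, and call the resulting boxes *cells*. From a cell $Q$ with halves $Q_\pm$, the ideal walk moves to $Q_\pm$ with probability
$$
\frac12\left(1\pm\frac{\mathbb P[X_T\in Q_+]-\mathbb P[X_T\in Q_-]}{\mathbb P[X_T\in Q]}\right). \tag{2}
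$$
After $O(\log(1/\epsilon))$ steps the cell has diameter at most $\epsilon$, and we output a uniform point in it. The difficulty is to realise (2) accurately with only $O(\sqrt{\log(1/\epsilon)})$ bits per step on average.

**Theorem 1 (Upper bound).** *There is $r_*(d)$ such that, for $r\ge r_*(d)$ and every $\epsilon\in(0,1/2)$, some sampler has total variation error at most $\epsilon$ and cost at most $C\log^{3/2}(1/\epsilon)$.*

*Proof.* See Appendix B. ∎

### B. Optimality

**Theorem 2 (Lower bound).** *Let $r\ge2$. For all sufficiently small $\epsilon$, every sampler with weak error at most $\epsilon$ has cost at least $c\log^{3/2}(1/\epsilon)$. This remains true if the sampler is told that $f=0$ and $a_2=\dots=a_d=1/2$.*

*Proof.* See Appendix C. ∎

For $r\ge r_*(d)$, the optimal cost therefore has the same order in weak error and in total variation. No further finite amount of smoothness changes the exponent.

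### C. Exact Simulation

A sampler is *exact* if $Y$ has the law of $X_T$ for every $\theta\in\mathcal C$.

**Theorem 3 (Moment threshold).** *For $r\ge r_*(d)$ there is an exact sampler with $\sup_\theta\mathbb E_\theta N^\gamma<\infty$ for all $0<\gamma<1/2$. For every $r\ge2$, every exact sampler has $\sup_\theta\mathbb E_\theta\sqrt N=\infty$.*

**Theorem 4 (Known diffusion).** *If $r\ge r_*(d)$ and the function $a$ is known, there is an exact sampler of cost $O(1)$.*

*Proof.* Both are proved in Appendix D. ∎

| Method | Access to coefficients | Error | Expected queries |
|---|---|---|---|
| Blanchet–Jin–Liu [2] | exact values | none | $O(1)$ |
| LRW [1] | stochastic bits | weak, $\epsilon$ | $O(1/\epsilon)$ |
| **Theorems 1 and 2** | stochastic bits | weak or total variation, $\epsilon$ | $\Theta(\log^{3/2}(1/\epsilon))$ |
| **Theorem 3** | stochastic bits | none | $\infty$ |
| Theorem 4 | bits for $f$, with $a$ known | none | $O(1)$ |

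**Table I. Query complexity of sampling $X_T$**, in the worst case over the coefficients.

## III. Related Work

LRW was designed for stochastic computing in [1]. Mensch et al. [3] analyse it with minibatch estimates of the drift. Both papers study a particular scheme, whereas we optimise over all algorithms.

Exact simulation of diffusions was developed by Beskos and Roberts [4] and extended to general multivariate diffusions by Blanchet and Zhang [5]. Blanchet, Jin and Liu [2] recently achieved finite expected work on $\mathbb R^d$, using exact coefficient values and randomised parametrix expansions of the kind studied in [6]. Theorem 3 shows that their conclusion fails for stochastic bits. Theorem 4 is a routine use of these techniques, included for contrast.

Chen, Chewi, Daskalakis and Rakhlin [7] obtain polylogarithmic complexity for log-concave sampling from light-tailed stochastic gradients. Their noisy quantity plays the role of a drift. Morkisz and Przybyłowicz [8] study strong approximation from coefficient values known to a prescribed precision. Random bit algorithms [9] count the bits used for the driving noise. We know of no earlier sharp bound for sampling from unbiased noisy values of a diffusion coefficient.

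Several of our tools are borrowed. We use Bernoulli factories [10, 11], specifically Huber's linear factory [12], and randomised telescoping [13]. Lemma 4 is a version of the Calderón–Zygmund estimate for atoms [14]. The lower bound integrates by parts against a prior, as in the van Trees inequality [15]. Its main estimate is an analogue of the bound $O(n\sqrt{\log m})$ on the sum of the absolute second-level Fourier coefficients of a depth-$n$ decision tree in $m$ variables [16, 17].

## IV. Origin of the Exponent

This section is informal. Write $K\approx\log(1/\epsilon)$.

### A. Drift versus Diffusion

A change in the drift at time $T-\tau$ acts on the final density through one derivative of the heat kernel. That derivative has size $\tau^{-1/2}$, which is integrable. A change in $a$ acts through two derivatives, of size $\tau^{-1}$, so each of the $K$ relevant dyadic scales contributes equally.

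With exact values, one removes this divergence by using the small differences $a(x)-a(y)$. The difference of two stochastic bits has a small mean, but is not itself small.

### B. Steering

Expand the bias in (2) in a small perturbation $\psi$ of the coefficients. The linear term is cheap, because the two halves of a cell nearly cancel. Terms of degree three or more can be handled by rare, long computations.

The expensive term is quadratic. It is an average of $\psi(x)\sum_{j\le K}\Delta_j(x)$, where $\Delta_j$ is a linear response at scale $j$. Sampling one scale at random leads to a cost of $K$ bits.

We instead let one bit at each scale *steer* the choice of $x$. A single run of $K$ bits then accounts for all scales together. With $K$ more bits we can read $\psi(x)$ magnified by $\sqrt K$, so the run is needed only with probability $1/\sqrt K$. Each step of the walk now costs $\sqrt K$, and there are $K$ steps.

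### C. Why Steering Is Optimal

The second derivative of the law of $X_T$ with respect to $a$ has contributions of constant size from $K^2$ pairs of scales. An accurate sampler must reproduce all of them as correlations between pairs of its bits and its output. A martingale estimate shows that $n$ bits can produce total correlation at most $C\sqrt K\,n$. Hence $n\gtrsim K^{3/2}$.

## V. Discussion

The input that LRW uses supports far higher accuracy than its weak order suggests. With $n$ stochastic bits in expectation, the best possible error is $\exp(-\Theta(n^{2/3}))$. The obstacle to doing better is the unknown diffusion coefficient.

### A. Limitations

We count stochastic bits only. The halving walk uses heat kernels of known operators, and we do not bound the arithmetic needed to compute them. We have not tracked the dependence on $d$ or $T$, and we report no experiments.

The upper bounds are proved for time-independent, sufficiently smooth coefficients on the torus. The lower bounds pass directly to larger classes, including time-dependent coefficients and bounded smooth coefficients on $\mathbb R^d$. They use unequal diagonal entries, so they do not cover $d=1$ or scalar diffusion matrices.

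### B. Future Work

It would be useful to implement the halving walk with polylogarithmic total work. Other open cases are the optimal dependence on dimension, coefficients of low regularity, and a deterministic budget of bits.

## Appendix A: Preliminaries

**Amplification.** Huber [12] proves the following. Given $A>1$ and $\eta>0$, a coin of bias $Ap$ can be produced from an expected number at most $9.5A/\eta$ of coins of unknown bias $p$, provided $Ap\le1-\eta$.

**Lemma 1.** *Let $Z\in[-1,1]$ have mean $z$, and suppose $m\ge1$ and $m|z|\le1-\eta$. A sign with mean $mz$ can be produced from an expected $O(m^2/\eta^2)$ independent copies of $Z$.*

*Proof.* Round $Z$ to a coin of bias $(1+z)/2$, which settles $m=1$. For $m>1$, multiply this bias by $2m/(m+1)$, with slack $\eta/(m+1)$. The complement of the new coin has bias $(1-mz)/(m+1)$. Multiply that by $(m+1)/2$, with slack $\eta/2$, and output $-1$ on success. ∎

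We say that a complex quantity $F$ *has cost $n$* if we can generate a random variable with mean $F$ and modulus at most $C$ from an expected $O(n)$ bits. Costs add under a bounded number of sums and products, using independent copies for products. We may also integrate against a known measure of bounded total variation, by sampling from it. If $F$ is real, $|F|\le1-c$ and $F$ has cost $n$, then Lemma 1 and Wald's identity give a sign with mean $F$ from $O(n)$ expected bits.

**Heat kernel estimates.** Write the generator as $L_\theta=\sum_\nu\theta_\nu E_\nu$, where $E_\nu$ is $\partial_i$ or $\frac12\partial_i^2$. We also allow complex coefficients $b$.

We use the classical estimates for parabolic systems [18, Chapter 9]. There is an integer $r_0=r_0(d)$ such that, for $r\ge r_0$ and some $c_1>0$, the following holds on
$$
\mathcal U=\{b:\ \|b-\theta\|_{C^{r_0}}<c_1\text{ for some }\theta\in\mathcal C\}.
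$$
The semigroup $e^{\tau L_b}$ has a kernel $\Gamma_b(\tau,x,y)$ with $\int\Gamma_b\,dy=1$ and
$$
|\partial_\tau^j\partial_x^\alpha\partial_y^\beta\Gamma_b(\tau,x,y)|\le C\tau^{-j-(|\alpha|+|\beta|)/2}g_\tau(y-x) \tag{A1}
$$
for $0<\tau\le T$, $j\le1$, $|\alpha|\le3$ and $|\beta|\le1$. Here $g_\tau$ is the periodised Gaussian density with variance a fixed multiple of $\tau$. The kernel is holomorphic in $b$, since its parametrix series has holomorphic terms and converges uniformly.

For $\theta\in\mathcal C$, Aronson's lower bound [19] gives $\Gamma_\theta\ge c$ for $\tau\in[T/2,T]$. By Cauchy's estimate, after decreasing $c_1$ we have
$$
\operatorname{Re}\Gamma_b(\tau,x,y)\ge c\qquad(b\in\mathcal U,\ T/2\le\tau\le T). \tag{A2}
$$
In particular, the density $p(T,\cdot)$ of $X_T$ is Lipschitz and lies in $[c,C]$.

## Appendix B: Upper Bound

We prove Theorem 1. It suffices to achieve error $O(\epsilon)$ for small $\epsilon$. Put $K=\lceil\log(1/\epsilon)\rceil$, $\tau_0=\epsilon^4$ and $r_*=8(5d+2r_0)$.

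**Splitting the coefficients.** Let $M=\lceil K^{4/r}\rceil$. Let $\theta^\flat$ be the convolution of $\theta$ with the de la Vallée Poussin kernel of order $M$. It is a trigonometric polynomial of degree $O(M)$ with $D=O(M^d)$ real coefficients.

The remainder $\psi=\theta-\theta^\flat$ satisfies Jackson's estimate $\|\psi\|_{C^j}\le CM^{j-r}$ for $j\le r$. In particular,
$$
\|\psi\|_\infty\le CK^{-4}.
$$
The convolution kernel has bounded $L^1$ norm, so $\psi_\nu(x)$ has cost $1$. By Lemma 1, for $1\le m\le K^3$ a sign with mean $m\psi_\nu(x)$ takes $O(m^2)$ expected bits. We call it an *$m$-fold reading*.

**Forms.** A *form of degree $n$* is a quantity $\int\prod_{i=1}^n\psi_{\nu_i}(x_i)\,d\pi$, where $\pi$ is a known complex measure on the indices and points. Its *mass* is the total variation of $\pi$. A *tail* is a sum $\sum_{n\ge3}F_n$ in which $F_n$ has degree $n$ and mass at most $(CK)^n$.

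**Lemma 2.** *Let $A\le CK^2$. A linear form of mass $A$ has cost $1+A^2$. A quadratic form of mass $A$ has cost $1+A$. A tail has cost $1$.*

*Proof.* Sample from the normalised measure $|\pi|$ and multiply its phase by $m$-fold readings at the sampled points. After rescaling, this is an unbiased estimator of modulus at most $A/m^n$. Take $m=\max(1,A)$ for $n=1$, and $m=\max(1,\sqrt A)$ for $n=2$.

For a tail take $m=K^3$. Choose degree $n\ge3$ with probability $(CK/m)^n$ and divide its estimator by this probability. Return zero if no degree is chosen. The result has modulus at most one, and the expected number of bits is $O\bigl(K^6\sum_{n\ge3}n(C/K^2)^n\bigr)=O(1)$. ∎

**Expansion of the density.** For now fix a *known* $b\in\mathcal U$. Let $G=(E_\nu\Gamma_b)_\nu$, with derivatives acting on $x$, and let $\mu_t=g_t*\mu_0$. Define
$$
q_0(t,y)=\int\Gamma_b(t,x,y)\,\mu_0(dx),\qquad q_n=\mathcal Sq_{n-1},\qquad q=\sum_{n\ge0}q_n,
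$$
$$
(\mathcal Sv)(t,y)=\int_0^{(t-\tau_0)_+}\!\!\int\psi(x)\cdot G(t-s,x,y)\,v(s,x)\,dx\,ds .
$$
By (A1) and (A2), $|q_0|\le C\mu_t$. For $t\ge T/2$, the function $q_0$ is Lipschitz in $(t,y)$ and $\operatorname{Re}q_0\ge c$.

Since $|G|\le C\tau^{-1}g_\tau$ and $\int_{\tau_0}^Td\tau/\tau\le CK$, we have for $n\ge1$ that
$$
q_n(t,y)\text{ is a form of degree }n\text{ and mass at most }(CK)^n\mu_t(y). \tag{B1}
$$
The series for $q$ therefore converges, uniformly in $b$.

**Lemma 3.** *For $b=\theta^\flat$, we have $|q(T,y)-p(T,y)|\le C\epsilon^2$.*

*Proof.* Duhamel's formula gives $p=q_0+\mathcal Sp+e$, where $e$ is the contribution of $t-s<\tau_0$. In the second-order entries of $G$, move one derivative onto $\psi p$. Using $|p|+|\nabla p|\le Cs^{-1/2}\mu_s$, we obtain
$$
|e(t,y)|\le C\mu_t(y)\int_{(t-\tau_0)_+}^t\frac{ds}{\sqrt{s(t-s)}}\le C\epsilon^2t^{-1/2}\mu_t(y).
$$
In the norm $\sup_{t,y}\sqrt t\,|v(t,y)|/\mu_t(y)$, the operator $\mathcal S$ has norm at most $CK\|\psi\|_\infty\le1/2$. The claim follows from $p-q=\mathcal S(p-q)+e$. ∎

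**Linear forms on cells.** Write $\langle h,v\rangle=\int hv$, and let $\operatorname{av}_Q$ denote the average over $Q$. Put
$$
u_Q=\frac{1_Q}{|Q|},\qquad h_Q=\frac{1_{Q_+}-1_{Q_-}}{|Q|}.
$$
A *bump of size $\ell$* is a function $h$ supported in a cell of diameter $\ell\ge\epsilon^2$, with $\|h\|_1\le C$ and BV seminorm at most $C/\ell$.

For such an $h$ and $t\in[T/2,T]$, set $w(s,x)=1_{\{s\le t-\tau_0\}}\int G(t-s,x,y)h(y)\,dy$. Then
$$
\langle h,q_n(t)\rangle=\iint\psi(x)\cdot w(s,x)\,q_{n-1}(s,x)\,dx\,ds. \tag{B2}
$$
Since $\int G\,dy=0$, we may replace $h(y)$ by $h(y)-h(x)$ in $w$. With $\tau=t-s$, (A1) therefore gives
$$
\|w(s)\|_1\le C\tau^{-1}\min(1,\sqrt\tau/\ell),\qquad\|\nabla w(s)\|_1\le C\tau^{-3/2}. \tag{B3}
$$

Suppose further that $\rho\ge\ell$, that $h$ is supported within distance $\rho$ of $y_0$, and that $t\le t_0\le\min(T,t+\rho^2)$. The bounds on $\nabla_yG$ and $\partial_\tau G$ give
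$$
\Bigl\|w(s)-\Bigl(\int h\Bigr)G(t_0-s,\cdot,y_0)\Bigr\|_1\le C\rho\,(t_0-s)^{-3/2}\qquad\text{for }t_0-s\ge4\rho^2. \tag{B4}
$$

**Lemma 4.** *Under these assumptions, $\langle h,q_1(t)\rangle=(\int h)F+F'$ for linear forms $F$ and $F'$. The form $F$ depends on $(t_0,y_0,\rho)$ but not on $(t,h)$, and has mass at most $C\log(2+1/\rho)$. The form $F'$ has mass at most $C\log(2\rho/\ell)$.*

*Proof.* Let $F$ be the integral of $\psi(x)\cdot G(t_0-s,x,y_0)q_0(s,x)$ over all $x$ and $T/4\le s\le t_0-4\rho^2$. Its mass is bounded by (A1), since $q_0$ is bounded for $s\ge T/4$.

In $F'$, that range of times contributes mass $O(1)$ by (B4). Times $s<T/4$ contribute $O(1)$, since there $w$ is bounded and $\|q_0(s)\|_1\le C$. The remaining times have $\tau\le4\rho^2$ and contribute $O(\log(2\rho/\ell))$ by (B3). ∎

For $t\ge T/2$, define the linear form $V(t,x)=q_1(t,x)/q_0(t,x)$. If $R$ is a cell of diameter $\ell\ge\epsilon^2$, then $h_R/q_0(t)$ is a bump with integral $O(\ell)$. Lemma 4 with $\rho=\ell$ and $t_0=t$ shows that
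$$
\Delta_R:=\langle h_R,V(t)\rangle\quad\text{has mass at most }C. \tag{B5}
$$

**Steering.** The next lemma is the source of the exponent $3/2$.

**Lemma 5.** *For $t\in[T/2,T]$, any index $\nu$, and any cell $R$ of diameter at least $\epsilon^2$, the quadratic form*
$$
\Phi=\operatorname{av}_R\bigl[\psi_\nu\,\bigl(V(t)-\operatorname{av}_RV(t)\bigr)\bigr]
$$
*has cost $\sqrt K$.*

*Proof.* For $x\in R$, let $R=R_0\supset\dots\supset R_J$ be the successive cells containing $x$, down to the last one of diameter at least $\epsilon^2$. Then $J\le CK$ and
$$
V(t,x)-\operatorname{av}_RV(t)=\sum_{j=1}^J\Delta_j(x)+\bigl(V(t,x)-\operatorname{av}_{R_J}V(t)\bigr).
$$
Here $\Delta_j(x)=\pm\Delta_{R_{j-1}}$, according to which half of $R_{j-1}$ contains $x$.

By (A1), $\nabla V(t,x)$ has mass $O(\tau_0^{-1/2})=O(\epsilon^{-2})$. The last bracket therefore has bounded mass, and its contribution to $\Phi$ has cost $1$.

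It remains to estimate $\operatorname{av}_R[\psi_\nu\sum_j\Delta_j]$. We treat the real part; the imaginary part is identical. By (B5), choose a constant $c_2>0$ so that each $c_2\Delta_{R'}$ has mass at most one. A sign with mean $\pm c_2\operatorname{Re}\Delta_{R'}$ then takes $O(1)$ bits. Let $m=\lceil\sqrt K\rceil$ and define a *run* as follows.

1. Draw a fair sign $\eta$ and start at $R$.
2. At the current cell $R'$, draw a sign with mean $\eta c_2\operatorname{Re}\Delta_{R'}$ and move to the corresponding half. Do this $J$ times.
3. Draw $x$ uniformly in the final cell. Return $\eta$ times an $m$-fold reading of $\psi_\nu(x)$.

Perform a run with probability $1/m$, and otherwise return zero. The expected number of bits is $O((J+m^2)/m)=O(\sqrt K)$.

Given $\eta$, the point $x$ has density $\prod_j(1+\eta c_2\operatorname{Re}\Delta_j(x))$ relative to the uniform law on $R$. The mean of the output is therefore
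$$
\sum_{I\subseteq\{1,\dots,J\},\ |I|\text{ odd}}\operatorname{av}_R\Bigl[\psi_\nu\prod_{j\in I}c_2\operatorname{Re}\Delta_j\Bigr].
$$
The terms with $|I|=1$ sum to $c_2$ times the desired quantity. Those with $|I|=n\ge3$ have degree $n+1$ and total mass at most $J^n$. They form a tail, which we subtract using Lemma 2. ∎

**One step of the walk.** Define
$$
\beta_Q(b)=\frac{\langle h_Q,q(T)\rangle}{\langle u_Q,q(T)\rangle}.
$$
The denominator is bounded away from zero by (A2) and (B1). Hence $\beta_Q$ is holomorphic on $\mathcal U$.

**Lemma 6.** *For a known $b\in\mathcal U$ and a cell $Q$ of diameter $\ell>\epsilon$, the quantity $\beta_Q(b)$ has cost $\sqrt K+K\ell$.*

*Proof.* All pairings in the next two displays are at time $T$. Put
$$
\beta_0=\frac{\langle h_Q,q_0\rangle}{\langle u_Q,q_0\rangle},\qquad u=\frac{u_Q}{\langle u_Q,q_0\rangle},\qquad h=\frac{h_Q-\beta_0u_Q}{\langle u_Q,q_0\rangle}.
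$$
Both $u$ and $h$ are bumps of size $\ell$. They satisfy $\langle u,q_0\rangle=1$, $\langle h,q_0\rangle=0$ and $|\int h|\le C\ell$. With $B=\langle u,q_1\rangle$, expanding the denominator and using (B1) gives
$$
\beta_Q=\beta_0+\frac{\langle h,q\rangle}{\langle u,q\rangle}
=\beta_0+\langle h,q_1\rangle+\bigl[\langle h,q_2\rangle-\langle h,q_1\rangle B\bigr]+\text{a tail}.
$$
The number $\beta_0$ is known. The linear term has bounded mass by Lemma 4. By (B2), the quadratic term equals
$$
\iint\psi\cdot w\,(q_1-q_0B)\,dx\,ds,
$$
where $w$ is built from $h$ at time $T$.

For $s<T/2$, the bound $|\int h|\le C\ell$ and (A1) give $|w|\le C\ell$. These times contribute mass $O(K\ell)$, and hence cost $1+K\ell$.

For $s\ge T/2$, write the integrand as $\psi\cdot W\,(V-B)$ with $W=wq_0$. By (B3) and (B4), with $\tau=T-s$,
$$
\|W(s)\|_1\le C\min(\ell^{-1}\tau^{-1/2},\ \ell\tau^{-3/2}),\qquad\|\nabla W(s)\|_1\le C\tau^{-3/2}.
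$$
In particular $\iint|W|\le C$. Make three changes to $W$, each of size $O(1/K)$ in $L^1(ds\,dx)$.

1. Delete the times with $\sqrt\tau\notin[\ell/K,K\ell]$. The error bound follows by integrating the estimate for $\|W(s)\|_1$.
2. Replace $W(s)$ by its averages on the cells $R$ of one level, with diameter in $[\ell/K^2,2\ell/K^2]$. Poincaré's inequality bounds the error by $C\ell K^{-2}\int_{\ell^2/K^2}^\infty\tau^{-3/2}d\tau$.
3. Delete the cells at distance more than $K^2\ell$ from $Q$. The Gaussian bound in (A1) gives error at most $Ce^{-cK^2}\log K$.

Since $V-B$ has mass $O(K)$, the discarded part is a quadratic form of bounded mass. What remains is an integral over $(\nu,s,R)$, against a known measure of bounded total variation, of
$$
\operatorname{av}_R\bigl[\psi_\nu(V(s)-\operatorname{av}_RV(s))\bigr]+(\operatorname{av}_R\psi_\nu)\bigl(\operatorname{av}_RV(s)-B\bigr).
$$
The first term has cost $\sqrt K$ by Lemma 5.

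For the second, apply Lemma 4 to $u_R/q_0(s)$ at time $s$ and to $u$ at time $T$. Use the same $t_0=T$, $y_0\in Q$ and $\rho=3K^2\ell$ for both. The integrals of these two bumps differ by at most $C\min(1,\rho)$, because $q_0$ is Lipschitz. Since $\min(1,\rho)\log(2+1/\rho)$ is bounded, $\operatorname{av}_RV(s)-B$ has mass $O(\log K)$. The second term thus has cost $\log K$ by Lemma 2. ∎

**Removing the assumption that $b$ is known.** We need $\beta_Q(\theta^\flat)$. Identify $\theta^\flat$ with its coefficient vector $\vartheta\in\mathbb R^D$. Each $\vartheta_i$ has cost $1$.

Choose $\rho_0=c/(DM^{r_0})$ so that changing every coefficient by at most $\rho_0$ moves the polynomial by at most $c_1/4$ in $C^{r_0}$. By averaging, compute $\hat\vartheta$ such that
$$
\max_i|\hat\vartheta_i-\vartheta_i|\le\frac{\rho_0}{4D} \tag{B6}
$$
with probability at least $1-\epsilon$. By Hoeffding's inequality and $r\ge r_*$, the number of bits required is
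$$
O\bigl(D(D/\rho_0)^2K\bigr)=O(M^{5d+2r_0}K)=O(K^{3/2}).
$$
This estimate is made once.

Assume (B6). The closed polydisc of radius $\rho_0$ about $\hat\vartheta$ lies in $\mathcal U$. Put $v_i=(\vartheta_i-\hat\vartheta_i)/\rho_0$, and let $\omega_1,\dots,\omega_D$ be independent and uniform on the unit circle. Cauchy's formula gives
$$
\beta_Q(\vartheta)=\mathbb E\Bigl[\beta_Q(\hat\vartheta+\rho_0\omega)\prod_{i=1}^D\frac1{1-v_i/\omega_i}\Bigr]. \tag{B7}
$$
Once $\omega$ is drawn, Lemma 6 applies to the first factor.

For the product, Lemma 1 gives signs with mean $2Dv_i$ from $O((D/\rho_0)^2)=O(\sqrt K)$ bits each. Draw independent integers $n_i\ge0$ with $\mathbb P[n_i=n]=(1-\frac1{2D})(2D)^{-n}$. Multiply together $n_i$ such signs for each $i$, and multiply the result by $(1-\frac1{2D})^{-D}\prod_i\omega_i^{-n_i}$. This estimator is unbiased, has modulus at most $2$, and uses at most one sign in expectation.

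Thus, given (B6), $\beta_Q(\theta^\flat)$ has cost $\sqrt K+K\ell$.

**The sampler.** For $b=\theta^\flat$, the function $q(T,\cdot)$ is real and lies in $[c,C]$ by Lemma 3. Hence $|\beta_Q(\theta^\flat)|\le1-c$, and we can generate a sign with this mean.

Run the halving walk with these signs until the diameter is at most $\epsilon$. The transition probabilities telescope, so it ends in a cell $Q$ with probability $\int_Qq(T)\big/\int q(T)$. By Lemma 3 and the Lipschitz continuity of $p(T,\cdot)$, a uniform point of this cell has total variation error $O(\epsilon)$.

There are $O(K)$ steps, and the diameters of the visited cells have bounded sum. Given (B6), the expected number of bits is therefore $O(K^{3/2})$.

To cover the failure of (B6), abort with an arbitrary output if the polydisc is not contained in $\mathcal U$, or once $K^{3/2}/\epsilon$ bits have been used. We charge at least one bit to each estimator call, so the procedure always stops. By Markov's inequality the error remains $O(\epsilon)$. The failure event adds $O(K^{3/2})$ to the cost. This proves Theorem 1. ∎

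## Appendix C: Lower Bound

We prove Theorem 2. Suppose a sampler has weak error $\epsilon$ and cost $n$.

**Reductions.** We may assume that $\mu_0$ is uniform. Indeed, draw a uniform $U\in\mathbb T^d$, run the sampler on $\theta(\cdot+U)$, and add $U$ to the output. This increases neither the cost nor the weak error.

We may also assume that $N$ is bounded. Stopping after $\lceil n/\epsilon\rceil$ queries increases the weak error to at most $3\epsilon$.

Take $f=0$, $a_i=1/2$ for $i\ge2$, and $a_1=(1+\psi)/2$, where $\psi$ depends only on $(x_1,x_2)$. Queries to the other components can be simulated for free. From now on all points are projected to $\mathbb T^2$.

**Derivatives of the true law.** Let $e_k(x)=e^{ik\cdot x}$ and $\|\psi\|_A=\sum_k|\hat\psi(k)|$. Put $\Lambda(k)=k_1^2/|k|^2$, with $\Lambda(0)=0$. The density relative to the uniform law solves $\partial_tp=\frac14(\Delta p+\partial_1^2(\psi p))$ with $p(0)=1$. Equivalently,
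$$
\hat p(t,k)=1_{\{k=0\}}-\frac{k_1^2}4\int_0^te^{-|k|^2(t-s)/4}\,\widehat{\psi p}(s,k)\,ds .
$$
In the norm $\sum_k\sup_t|\hat p(t,k)|$, the integral operator has norm at most $\|\psi\|_A$. Iteration therefore expresses $p(T)$ as a power series in $\psi$ whose multilinear terms have norm at most one.

Let $P_l(\psi)=\mathbb E_\psi e_{-l}(X_T)$. Computing the first two terms of the series gives, for $\|\psi\|_A\le c_0\le1/2$,
$$
DP_k(\psi)[e_k]=-\Lambda(k)+o(1)+O(c_0), \tag{C1}
$$
$$
D^2P_l(\psi)[e_k,e_{l-k}]=\Lambda(l)\bigl(\Lambda(k)+\Lambda(l-k)\bigr)+o(1)+O(c_0). \tag{C2}
$$
Derivatives in complex directions are defined by linearity. The $o(1)$ terms are bounded and do not depend on $\psi$. They tend to zero as $|k|\to\infty$ in (C1), and as $\min(|k|,|l|,|l-k|)\to\infty$ in (C2).

**Derivatives of the sampler's law.** Let $z_j$ be the $j$th query point and $\xi_j$ the reply. Define
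$$
\zeta_j=\frac{\xi_j}{2(1+\xi_ja_1(z_j))}\quad(j\le N),\qquad\zeta_j=0\quad(j>N).
$$
These are martingale differences with $|\zeta_j|\le2$. Given the auxiliary randomness, a transcript has probability $\prod_j\frac12(1+\xi_ja_1(z_j))$. Differentiating $\tilde P_l(\psi)=\mathbb E_\psi e_{-l}(Y)$ therefore gives
$$
D\tilde P_l[u]=\mathbb E_\psi\Bigl[e_{-l}(Y)\sum_j\zeta_ju(z_j)\Bigr],\qquad
D^2\tilde P_l[u,v]=\mathbb E_\psi\Bigl[e_{-l}(Y)\sum_{i\ne j}\zeta_i\zeta_ju(z_i)v(z_j)\Bigr]. \tag{C3}
$$

**A random coefficient.** Take
$$
\psi(x)=c'\sum_{k\in\mathbb Z^2}(1+|k|)^{-r-3}\bigl(U_k\cos(k\cdot x)+U_k'\sin(k\cdot x)\bigr),
$$
where the $U_k$ and $U_k'$ are independent with a common smooth density supported in $[-1,1]$. Choose $c'$ so that $\theta\in\mathcal C$ and $\|\psi\|_A\le c_0$ always hold. From now on $\mathbb E$ includes this randomness, and all filtrations contain $\psi$.

We have $|\tilde P_l-P_l|\le C\epsilon(1+|l|)^r$. Integrating by parts in the variables $U_k,U_k'$ gives
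$$
\bigl|\mathbb E\,D(\tilde P_k-P_k)[e_k]\bigr|+\bigl|\mathbb E\,D^2(\tilde P_l-P_l)[e_k,e_{l-k}]\bigr|\le C\epsilon(1+|k|+|l|)^{3r+6}. \tag{C4}
$$

**A test at every scale.** Fix an even smooth real function $\chi$ supported in the unit disc, with $\chi(0)=1$. Let
$$
\phi(x)=\chi(x)(\cos\omega x_1-\cos\omega x_2)=\int\hat\phi(v)e^{iv\cdot x}\,dv .
$$
By dominated convergence, $\gamma_0:=\int\Lambda\hat\phi$ tends to $1$ as $\omega\to\infty$. Fix $\omega$ so that $\gamma_0\ge1/2$.

Let $\phi_j$ be the periodisation of $\phi(2^jx)$, so that $\hat\phi_j(k)=4^{-j}\hat\phi(2^{-j}k)$. For each fixed $m\ge0$,
$$
\sum_k|\hat\phi_j(k)|(1+|k|)^m\le C_m2^{jm},\qquad\sum_k\hat\phi_j(k)\Lambda(k)\to\gamma_0,\qquad\sup_x\sum_{j\ge0}|\phi_j(x)|\le C. \tag{C5}
$$
The first two statements follow from Riemann sums. The third holds because $\phi$ is Lipschitz, has compact support, and vanishes at zero.

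For a large integer $J$, put
$$
\kappa_1=\sum_{3J<j\le4J}\phi_j,\qquad\kappa_2=\sum_{J<j\le2J}\phi_j,\qquad
S=\sum_{i\ne j}\zeta_i\zeta_j\,\kappa_1(z_i-z_j)\,\kappa_2(z_j-Y).
$$
Both $\kappa_1$ and $\kappa_2$ are even and bounded by $C$.

**Accuracy makes $\mathbb ES$ large.** Expanding in Fourier series and using (C3),
$$
\mathbb ES=\sum_{k,l}\hat\kappa_1(k)\hat\kappa_2(l)\,\mathbb E\,D^2\tilde P_l[e_k,e_{l-k}].
$$
By (C4) and (C5), replacing $\tilde P_l$ by $P_l$ changes this by at most $C\epsilon2^{CJ}$.

The resulting sum splits into $J^2$ pairs of scales. In each pair, $l$ is of order at most $2^{2J}$ and $k$ is of order at least $2^{3J}$. The function $\Lambda$ is even, bounded, homogeneous of degree zero, and continuous away from zero. Replacing $\Lambda(l-k)$ by $\Lambda(k)$ therefore changes each pair's contribution by $o(1)$, uniformly as $J\to\infty$.

By (C2) and (C5), each pair contributes $2\gamma_0^2+o(1)+O(c_0)$. Fix $c_0$ small, and then take $J=\lfloor c\log(1/\epsilon)\rfloor$ with $c$ small. For small $\epsilon$ we obtain
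$$
\mathbb ES\ge J^2/4. \tag{C6}
$$

**Few bits make $\mathbb ES$ small.** We now show that
$$
\mathbb E|S|\le C\sqrt J\,n. \tag{C7}
$$
For deterministic $u$, orthogonality gives $\mathbb E|\sum_j\zeta_ju(z_j)|^2\le4n\|u\|_\infty^2$. By Cauchy–Schwarz, after subtracting the diagonal,
$$
\mathbb E\Bigl|\sum_{i\ne j}\zeta_i\zeta_ju(z_i)v(z_j)\Bigr|\le8n\|u\|_\infty\|v\|_\infty. \tag{C8}
$$

Partition $\mathbb T^2$ into squares $Q$ of side $2\pi\,2^{-3J}$. In the factor $\kappa_2(z_j-Y)$, replace $z_j$ by the centre of its square. To bound the error, expand both kernels in Fourier series. The output then appears only through factors $e_{-l}(Y)$ of modulus one, so (C8) bounds the $L^1$ error by
$$
Cn\,\|\kappa_1\|_A\,2^{-3J}\sum_l|l|\,|\hat\kappa_2(l)|\le CnJ2^{-J}.
$$
Since $\kappa_2$ is bounded, it follows that
$$
\mathbb E|S|\le Cn+C\sum_Q\mathbb E|S_Q|,\qquad S_Q=\sum_{i\ne j}\zeta_i\zeta_j1_Q(z_j)\kappa_1(z_i-z_j).
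$$

For a set $B$, let $N_B$ be the number of queries in $B$, and define
$$
U_j^B(x)=\sum_{i\le j}\zeta_i1_B(z_i)\kappa_1(z_i-x),\qquad U^B_*=\max_j\|U_j^B\|_\infty.
$$
The embedding $W^{1,4}\subset L^\infty$, rescaled to squares of side $2^{-4J}$, gives
$$
\|U\|_\infty\le C\bigl(\|U\|_{L^J}+2^{-4J}\|\nabla U\|_{L^J}\bigr)\qquad(J\ge4).
$$
The constant is independent of $J$, because the rescaling factor is $(2^{8J})^{1/J}$.

An $L^J$-valued martingale started at zero satisfies $\mathbb E\|M_j\|^2\le(J-1)\sum_{i\le j}\mathbb E\|M_i-M_{i-1}\|^2$ [21]. Both $\kappa_1$ and $2^{-4J}\nabla\kappa_1$ are bounded. Doob's inequality therefore yields
$$
\mathbb E(U_*^B)^2\le CJ\,\mathbb EN_B. \tag{C9}
$$

Let $Q'$ be the union of $Q$ and its eight neighbours. Since $\kappa_1$ is even and supported within distance $2^{-3J}$ of zero, $S_Q$ is the final value of a martingale with increments
$$
\zeta_j\bigl[1_Q(z_j)U^{Q'}_{j-1}(z_j)+1_{Q'}(z_j)U^Q_{j-1}(z_j)\bigr].
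$$
Davis's inequality [20] bounds the expected maximum of a martingale by $C$ times the expected square root of its quadratic variation. Together with Cauchy–Schwarz and (C9), it gives
$$
\mathbb E|S_Q|\le C\,\mathbb E\Bigl[\sqrt{N_{Q'}}\,\bigl(U^{Q'}_*+U^Q_*\bigr)\Bigr]\le C\sqrt J\,\mathbb EN_{Q'}.
$$
As $\sum_QN_{Q'}=9N$, this proves (C7).

Comparing (C6) with (C7) gives $n\ge cJ^{3/2}$, which proves Theorem 2. ∎

## Appendix D: Exact Simulation

**An exact sampler.** By (B1) and Lemma 2, $q(T,y)$ has cost $K^2$ for each known $b\in\mathcal U$. Apply (B7) with $q(T,y)$ in place of $\beta_Q$. Use the same abort rule, with a limit of $K^2/\epsilon$ bits and output zero on aborting.

Take real parts and $\epsilon=2^{-j}$, for $j$ at least a large constant $j_0$. By Lemma 3 this gives uniformly bounded variables $Z_j$, each using $O(j^2)$ expected bits, with
$$
|\mathbb EZ_j-p(T,y)|\le C2^{-j}.
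$$
Thus $p(T,y)=\mathbb EZ_{j_0}+\sum_{j\ge j_0}d_j$, where $d_j=\mathbb E[Z_{j+1}-Z_j]=O(2^{-j})$.

Lemma 1 gives a sign with mean $c2^jd_j$ from $O(4^jj^2)$ expected bits. Choose $j$ with probability $2^{j_0-j-1}$, generate this sign, multiply it by $2^{1-j_0}/c$, and add $Z_{j_0}$. The result is a bounded unbiased estimator of $p(T,y)$. By Jensen's inequality, the $\gamma$th moment of its bit count is at most
$$
C\sum_j2^{-j}(4^jj^2)^\gamma,
$$
which is finite for $\gamma<1/2$.

Since $c\le p(T,y)\le C$, Lemma 1 turns this estimator into a coin of bias $p(T,y)/(2C)$. Rejection sampling from the uniform law is then exact, and makes $O(1)$ estimator calls in expectation. Subadditivity of $x\mapsto x^\gamma$ and Wald's identity prove the first part of Theorem 3.

**The moment of order one half.** Suppose an exact sampler has $\sup_\theta\mathbb E_\theta\sqrt N<\infty$. Use the uniform start and the random coefficient of Appendix C.

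Truncating after $m$ queries gives a weak error that tends to zero as $m\to\infty$. By Davis's inequality, the partial sums of $\sum_i\zeta_ie_k(z_i)$ have an integrable maximum. We may therefore pass to the limit in the first-order parts of (C3) and (C4), obtaining
$$
\mathbb E\sum_i\zeta_ie_k(z_i-Y)=\mathbb E\,DP_k[e_k].
$$
Sum against $\hat\phi_j(k)$. For $c_0$ small, (C1) and (C5) give
$$
\limsup_{j\to\infty}\ \mathbb E\sum_i\zeta_i\phi_j(z_i-Y)\le-\gamma_0+O(c_0)<0. \tag{D1}
$$

On the other hand, $\phi_j(x)\to0$ for every $x$, including $x=0$. For fixed $m$, the terms with $i\le m$ therefore tend to zero in $L^1$. By Fourier expansion and Davis's inequality, the terms with $i>m$ contribute at most $C\,\mathbb E\sqrt{(N-m)_+}$, uniformly in $j$. This tends to zero as $m\to\infty$.

The expectation in (D1) thus tends to zero, a contradiction. This completes the proof of Theorem 3. ∎

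**Known diffusion.** Use the expansion of Appendix B with $b=(0,a)$, $\psi=(f,0)$ and $\tau_0=0$. Only the first-order entries of $G$ appear, and they are bounded by $C\tau^{-1/2}g_\tau$. Integrating over the ordered times shows that $q_n(T,y)$ has mass at most $C^{n+1}/\sqrt{n!}$, and that $p=\sum_nq_n$ exactly.

Choose $n$ with probability proportional to this bound, sample the $n$ points, and query one drift bit at each. This gives a bounded unbiased estimator of $p(T,y)$ from $O(1)$ expected bits. Rejection sampling as above proves Theorem 4. ∎
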